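# Optimal Noise Exponents for Underdetermined Blind Separation of Signals With Infinitely Many Poles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rational sources of low degree with distinct poles can be separated blindly from exact data, even with fewer sensors than sources. This paper determines how accurately the mixing matrix can be found when the degrees are infinite and the data are noisy. The signals are observed on an interval, and the poles of the sources are assumed to fill pairwise disjoint smooth arcs or domains. For any number of sources, at least two sensors and almost every mixing matrix, noise of size $\varepsilon$ determines the $r$th mixing vector up to an error $\varepsilon^{\beta_r+o(1)}$, in a local minimax sense. The exponent $\beta_r$ is positive and is read off a harmonic map into the Euclidean building of weighted flags. It is attained by an estimator that knows only the number of sources, the noise level and a size bound, and knowledge of the pole regions cannot improve it. No claim is made about computational cost. For two sensors the result holds for all non-proportional mixing vectors, and the exponent solves an optimal partition problem in the plane.**

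***Index Terms*—Blind signal separation, Euclidean building, harmonic map, Löwner matrix, minimax rate, rational functions, underdetermined mixtures.**

## I. Introduction

Blind signal separation (BSS) asks for the recovery of source signals from unknown linear mixtures. Some assumption on the sources is indispensable, and statistical independence is the usual one [1]. For spectra and short records a deterministic model is often more natural, such as exponential polynomials [2] or rational functions [3].

Debals, Van Barel and De Lathauwer [3] map the sensor signals to Löwner matrices and decompose the resulting tensor. They obtain uniqueness when the sources have distinct poles and the number of samples is about twice the total degree. Their result covers underdetermined mixtures, in which the sources outnumber the sensors. Generic uniqueness conditions for rational sources are given in [4].

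These results concern exact data of finite degree. The fluorescence spectra and electrocardiograms in [3] are only approximately rational, and the degree needed to represent a non-rational signal grows as the noise decreases. One may thus ask whether distinct pole locations still permit separation when the degree is unbounded, and with what accuracy.

This paper answers that question for sources whose poles fill disjoint regions. Theorem 2 gives the exact noise exponent of every mixing vector, for a generic mixing matrix of any size. If the mixing vectors are linearly independent, the sources can be treated in separate coordinates, and the exponent is a harmonic measure. In the underdetermined case no such coordinates exist. The sources then compete for the available directions, and the dominant ones vary across the complex plane. We show that this competition is described exactly by a harmonic map into a building.

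Sharp noise rates are known for finitely many nearly colliding point sources [5] and for the extrapolation of one analytic function [6], [7]. We know of no published counterpart for underdetermined mixtures of infinite degree. Several ideas are borrowed from elsewhere. The duality behind our lower bound is standard in optimal recovery [8]. Maximum principles for holomorphic vectors in varying norms are studied in [9], and harmonic maps into buildings describe exponential growth in WKB problems [10]. For two sensors our estimates are related to the potential-theoretic form of Nevanlinna's second main theorem [11] and to segregation problems [12].

Section II states the model, the main theorem and the estimator. Section III analyzes the harmonic map, and Section IV proves the theorem. Section V relates it to Löwner-based separation, and Section VI gives examples in closed form.

### A. Notation and Basic Potential Theory

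Vectors and matrices are bold. We write $T=[-1,1]$ and $\Omega=\hat{\mathbb C}\setminus T$. A complex measure $\nu$ has total variation $\|\nu\|$ and Cauchy transform
$$C[\nu](t)=\int\frac{d\nu(p)}{p-t}.$$

A *region* is a finite union of disjoint compact subsets of $\mathbb C\setminus T$, each a smooth arc or a smoothly bounded closed Jordan domain. For a region $A$, the function $g_A$ is continuous on the sphere, equal to $0$ on $T$ and to $1$ on $A$, and harmonic elsewhere.

The noise level is $\varepsilon$, and $\Lambda=\log(1/\varepsilon)$. Limits are taken along sequences $\varepsilon=\varepsilon_n\to0$. We use the two-constants theorem and the following facts [13]. Let $f_n$ be holomorphic with $|f_n|\le e^{O(\Lambda)}$ locally uniformly.

- The function $\limsup\Lambda^{-1}\log|f_n|$ agrees almost everywhere with a subharmonic function or with $-\infty$. We identify such functions with their subharmonic representatives.
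- If it is almost everywhere at most a continuous function $h$, then $|f_n|\le e^{\Lambda(h+o(1))}$ locally uniformly (Hartogs' lemma).

### B. Weighted Flags and Harmonic Maps

Let $V$ be a finite-dimensional vector space over a subfield of $\mathbb C$. A *weighted flag* is a function $\lambda:V\setminus\{0\}\to\mathbb R$ of the form
$$\lambda\Big(\sum_i c_i\mathbf e_i\Big)=\min\{\lambda_i:c_i\ne0\},$$
for some *adapted basis* $(\mathbf e_i)$ and real *weights* $\lambda_i$. The flags with a given adapted basis form an *apartment*, a Euclidean space with coordinates $\lambda_i$.

Any two flags lie in a common apartment, and their distance is measured there. The resulting space $\mathcal B(V)$ is the product of a line and the cone over the spherical building of $V$. It is a complete, nonpositively curved Euclidean building [14]. For fixed $\mathbf e$, the function $\lambda\mapsto\lambda(\mathbf e)$ is concave and 1-Lipschitz. The largest weight is convex and 1-Lipschitz.

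Maps from a plane domain into $\mathcal B(V)$ have a conformally invariant Dirichlet energy [15]. Inside an apartment its density is $\sum_i|\nabla\lambda_i|^2$. We recall the following regularity theorem.

**Theorem 1** ([15]–[17])**.** *A locally energy-minimizing map from a plane domain into $\mathcal B(V)$ is locally Lipschitz. Outside a relatively closed singular set of Hausdorff dimension zero, every point has a neighborhood that is mapped into one apartment, with harmonic weights.*

The Lipschitz bound is from [15]. The second statement is due to Gromov and Schoen [16] for locally finite buildings, and to Breiner, Dees and Mese [17] in general. We call a map *regular* if it has these two properties.

## II. Blind Separation of Sources of Infinite Degree

### A. The Separation Problem

We observe $K\ge2$ mixtures of $R$ sources:
$$\mathbf x(t)=\sum_{r=1}^R\mathbf m_rs_r(t),\qquad s_r=C[\nu_r],\qquad t\in T.\tag{1}$$
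The measure $\nu_r$ is supported in a region $P_r$. The regions are pairwise disjoint, with union $P$. A finitely supported $\nu_r$ gives a rational source.

The columns of $\mathbf M=[\mathbf m_1\cdots\mathbf m_R]$ are nonzero and non-proportional. After a change of sensor coordinates and a scaling of the sources, each has first entry $1$. All mixing matrices below are normalized in this way, so errors in their columns lie in
$$W=\{\mathbf e\in\mathbb C^K:e_1=0\}.$$
We call $\mathbf M$ *generic* if its remaining entries are algebraically independent over $\mathbb Q$. Almost every real or complex $\mathbf M$ is generic.

Every sample of $\mathbf x$ carries an arbitrary error of norm at most $\varepsilon$. We allow any sample set whose gaps in $T$ are $o(\Lambda^{-2})$, or $N$ Chebyshev points with $N/\Lambda\to\infty$. In both cases, for functions that are holomorphic and uniformly bounded on a fixed neighborhood of $T$,
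$$|f|\le2\varepsilon\text{ on the samples}\quad\Longrightarrow\quad |f|=O(\varepsilon)\text{ on }T.\tag{2}$$
Indeed, $f$ is within $\varepsilon$ of a polynomial of degree $O(\Lambda)$, to which Markov's or Bernstein's inequality applies.

### B. Sources That Fill Their Regions

The next condition expresses that a source really uses its whole region.

**Definition 1.** *A measure $\nu$ on a region $A$* fills *$A$ if the following holds. Let $D$ be a closed disk and $\psi$ harmonic near $D$, with $\psi<0$ on $A\cap\partial D$ and $\psi>0$ somewhere on $A\cap D$. Then for all large $\Lambda$ there is an $f$, holomorphic near $D$, with*
$$|f|\le e^{\Lambda\psi}\text{ on }D,\qquad\Big|\int_Df\,d\nu\Big|\ge1.$$

**Proposition 1.** *(a) A measure on $A$ fills $A$ if its atoms include a dense subset of $\partial A$ and the endpoints of all arcs.*

*(b) Let $\nu^0$ be any measure on $A$, let $(p_k)$ be dense in $A$, and let the $c_k\ne0$ be absolutely summable. If the $\xi_k$ are independent and uniform on the unit disk, then $\nu^0+\sum_k\xi_kc_k\delta_{p_k}$ fills $A$ almost surely.*

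Part (a) allows arbitrary nonzero, absolutely summable residues. With conjugate pole pairs it includes real sums of Lorentzian peaks.

*Proof.* (a) The maximum of $\psi$ on $A\cap D$ is attained at some $p_*\in\partial A$ inside $D$. Take a small disk, with center $a$, that touches $A$ only at $p_*$. The function $\operatorname{Re}\frac{p_*-a}{p-a}$ has a strict maximum on $A$ at $p_*$. It decreases at least quadratically along $\partial A$, and linearly into a Jordan domain.

Add a small multiple of this function to $\psi$, and use Runge's theorem to replace it by a harmonic polynomial that is $C^2$-close near $A$. The sum has a unique maximum on $A\cap D$, which is an endpoint or a nondegenerate boundary maximum. In the latter case a small linear term moves it to a nearby atom.

After subtracting a small constant, we have a holomorphic $G$ with $\operatorname{Re}G<\psi$ on $D$. Its real part has a positive maximum on $A\cap D$, attained only at an atom $q$. By dominated convergence,
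$$\int_De^{\Lambda G}d\nu=e^{\Lambda G(q)}\big(\nu(\{q\})+o(1)\big),$$
so $f=e^{\Lambda G}$ works.

(b) Choose a disk $D'\subset D$ with rational data such that $\psi<0$ on the closure of $A\cap(D\setminus D')$. Choose a polynomial $G$ over $\mathbb Q(i)$ with $\operatorname{Re}G<\psi$ on $D$ and $\operatorname{Re}G(p_k)>0$ for some $p_k\in D'$. Conditioning on all multipliers except $\xi_k$ gives
$$\Pr\Big(\Big|\int_{D'}e^{nG}d\nu\Big|<2\Big)\le4|c_k|^{-2}e^{-2n\operatorname{Re}G(p_k)}.$$
There are countably many pairs $(D',G)$. Apply the Borel–Cantelli lemma to each, and take $f=e^{\lfloor\Lambda\rfloor G}$. The contribution of $D\setminus D'$ tends to zero. □

The definition is used only through the following lemma.

**Lemma 1.** *Let $\nu$ fill $A$, and let $\nu_n$ be measures on $A$ with $\|\nu_n-\nu\|\le\varepsilon^\eta$, where $\eta>0$ is fixed. On a neighborhood of $p_0\in A$, let $h_n$ be holomorphic, and let $\psi_0$ be harmonic with $\psi_0\le\psi_0(p_0)=0$ on $A$. Put*
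$$E_n=|C[\nu_n]+h_n|\,e^{\Lambda\psi_0}.$$
*Then the following cannot both hold:*

1. *$E_n\le(1+|C[\nu_n]|)e^{o(\Lambda)}$ uniformly near $p_0$, wherever the Cauchy integral converges absolutely.*
2. *Every small circle about $p_0$ contains a closed arc $J$, disjoint from $A$, on which $E_n\le e^{-c\Lambda}$ for some $c>0$ and all large $n$.*

*In particular, $C[\nu]$ cannot be continued analytically to a point of $A$ along a path that otherwise avoids $A$.*

*Proof.* Suppose both hold, and pass to a subsequence with $\Lambda\ge n$. By Fubini's theorem, for almost every radius the disk $D$ about $p_0$ satisfies
$$\oint_{\partial D}\int\frac{|d\nu_n(p)|}{|p-t|}\,|dt|=O(n^2).$$
Fix a small such disk. Approximating a Poisson integral, choose a harmonic polynomial $h$ with $h(p_0)>0$, with $h<c$ on $J$, and with $h<0$ on the closure of $\partial D\setminus J$.

Set $\psi=\psi_0+h$, lowered by a constant if necessary so that $0<\max_{A\cap D}\psi<\eta$. Definition 1 gives functions $f$ with $|\int_Df\,d\nu_n|\ge1-o(1)$. However, Cauchy's formula gives
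$$2\pi\Big|\int_Df\,d\nu_n\Big|=\Big|\oint_{\partial D}f\,(C[\nu_n]+h_n)\,dt\Big|\le\oint_{\partial D}E_ne^{\Lambda h}|dt|\to0 .$$

For the last assertion, take $\nu_n=\nu$ and $\psi_0=0$, and let $-h_n$ be the continuation. □

### C. The Interference Map and the Main Theorem

For a map $U:\Omega\to\mathcal B(\mathbb C^K)$, write $U(p;\mathbf e)$ for the value of the flag $U(p)$ at $\mathbf e$.

**Definition 2.** *The* interference map *$U$ minimizes the Dirichlet energy subject to*
$$U=0\text{ on }T,\qquad U(p;\mathbf m_r)\ge1\text{ on }P_r,\quad1\le r\le R.\tag{3}$$
*The* separation exponents *are*
$$\beta_r=1-\max_{\mathbf e\in W\setminus\{0\}}\ \min_{p\in P_r}U(p;\mathbf e).\tag{4}$$

Here $\Omega$ is identified conformally with a disk. The first condition in (3) refers to the trace, and the second holds quasi-everywhere. The maximum in (4) is attained, since the superlevel sets of the inner minimum form a chain of subspaces.

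The map has a simple meaning. An error of size $\varepsilon$ on $T$, caused by bounded changes of the sources, can grow at $p$ to about $\varepsilon^{1-U(p;\mathbf e)}$ in the direction $\mathbf e$.

For $\eta>0$, let $\mathcal N_\varepsilon$ be the set of models $(\mathbf M',\nu')$ with $\nu_r'$ supported in $P_r$ and
$$\|\mathbf m_r'-\mathbf m_r\|\le\varepsilon^\eta,\qquad\|\nu_r'-\nu_r\|\le\varepsilon^\eta\qquad\text{for all }r.$$

**Theorem 2.** *Assume that each $\nu_r$ fills $P_r$, and that $\mathbf M$ is generic or $K=2$. Then $0<\beta_r\le1$, and $\beta_r$ depends only on $K$ and the regions. For every fixed $\eta>0$ the following hold.*

*(i) Uniformly over the true model $(\mathbf M',\nu')\in\mathcal N_\varepsilon$ and over the noise, the estimator of Section II-D satisfies, after reordering,*
$$\|\hat{\mathbf m}_r-\mathbf m_r'\|\le\varepsilon^{\beta_r-o(1)},\qquad1\le r\le R.$$
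*It recovers the sources on $T$ with error $O(\varepsilon^c)$, where $c>0$ depends only on the regions.*

*(ii) For each $r$ and all small $\varepsilon$, the set $\mathcal N_\varepsilon$ contains a model with*
$$\|\mathbf m_r'-\mathbf m_r\|=\varepsilon^{\beta_r+2\eta},\qquad\max_T\|\mathbf x'-\mathbf x\|\le\varepsilon^{1+\eta}.$$

By (ii), every estimator errs by at least $\frac12\varepsilon^{\beta_r+2\eta}$ somewhere in $\mathcal N_\varepsilon$, even if it knows the regions and observes all of $T$. As $\eta$ is arbitrary, $\beta_r$ is the optimal exponent. We do not claim that $c$ is optimal.

### D. Recovery of the Mixing Matrix and the Sources

The estimator is given $R$, $\varepsilon$ and a number $B$ larger than all $\|\mathbf m_r\|$ and $\|\nu_r\|$. A model with $R$ sources is *feasible* if its measures have compact support off $T$, its columns and measures have norm at most $B$, and it fits the samples within $\varepsilon$.

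A *template* is a tuple $(Q_1,\dots,Q_R)$ of finite unions of closed polygonal Jordan domains with rational vertices. All the polygons are disjoint from one another and from $T$. A model *respects* a template if, after reordering, its $r$th measure is supported in $Q_r$ for every $r$.

Enumerate the templates once and for all.

1. Start with the set of all feasible models.
2. For $k=1,\dots,\lfloor\Lambda\rfloor$, if some remaining model respects the $k$th template, discard those that do not.
3. Return any remaining model $(\hat{\mathbf M},\hat\nu)$.

## III. Analysis of the Interference Map

### A. Local Structure

We first show that the singular set in Theorem 1 can be ignored.

**Lemma 2.** *Let $w$ be locally bounded, and subharmonic off a relatively closed set $E$ of zero length. Suppose that on each disk of radius $\varrho$ it is within $L\varrho$ of a subharmonic function, with $L$ locally uniform. Then $w$ is subharmonic.*

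*Proof.* Let $\phi\ge0$ be a test function. Cover a neighborhood of $E\cap\operatorname{supp}\phi$ by finitely many nonoverlapping dyadic squares with sides $\varrho_i$, where $\sum\varrho_i$ is arbitrarily small. By [18, Lemma 3.1] there are smooth $\chi_i\ge0$, supported in the doubled squares, with $|\nabla^k\chi_i|=O(\varrho_i^{-k})$. Their sum is at most $1$, and equals $1$ on the squares.

The pairing of $\Delta w$ with $\phi(1-\sum\chi_i)$ is nonnegative. Its pairing with $\phi\chi_i$ is at least $-O(\varrho_i)\int|\Delta(\phi\chi_i)|=-O(\varrho_i)$. Hence $\int w\Delta\phi\ge0$. □

In particular, a convex Lipschitz function of a regular map is subharmonic. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $\mathbf M$.

**Proposition 2.** *The interference map exists and is unique. It has the following properties.*

*(a) It extends continuously to the sphere, vanishes on $T$, and has all weights in $[0,1]$.*

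*(b) It is regular on $\Omega\setminus P$.*

*(c) On a neighborhood $N_r$ of $P_r$, its largest weight is attained only on the line through $\mathbf m_r$, and this weight equals $1$ on $P_r$. The restriction $U_r(p)$ of $U(p)$ to $W$ is regular on all of $N_r$.*

*(d) All adapted bases, including the local ones in (b) and (c), can be chosen over $\mathbb F$. If $K=2$, they can be chosen among $\mathbf m_1,\dots,\mathbf m_R$ and $[0,1]^{\mathrm T}$.*

*Proof.* Bump functions with disjoint supports give a map of finite energy satisfying (3). The constraints are closed under limits of bounded energy. They are preserved by geodesic midpoints, because $\lambda(\mathbf m_r)$ is concave. Existence and uniqueness thus follow from the convexity of the energy, exactly as for the Dirichlet problem in [15, Section 2].

For a fixed flag $\lambda^0$, the pointwise minimum $\lambda\mapsto\min(\lambda,\lambda^0)$ is 1-Lipschitz. To see this, cut a geodesic into finitely many pieces on which the order of the weights is constant. Each piece shares an apartment with $\lambda^0$, and there the operation is a coordinatewise minimum. Likewise $\lambda\mapsto\max(\lambda,0)$ is 1-Lipschitz. By uniqueness, truncation at $0$ and $1$ leaves $U$ unchanged. Theorem 1 gives (b).

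The largest weight is subharmonic off $P$, so it is at most $g_P$. This gives continuity at $T$. The function $U(\cdot\,;\mathbf m_r)$ is superharmonic off $P$. It therefore dominates the harmonic measure of $P_r$ in $\Omega\setminus P$, and tends to $1$ at $P_r$.

Take a smoothly bounded neighborhood $N$ of $P_r$ whose closure avoids $T$ and the other regions, and choose $\max_{\partial N}g_P<c<1$. Let $\lambda^0$ equal $1$ on the line through $\mathbf m_r$ and $c$ elsewhere. Replacing $U$ by $\min(U,\lambda^0)$ in $N$ changes nothing near $\partial N$, preserves (3), and does not increase the energy. Hence $U\le\lambda^0$ in $N$.

On a smaller neighborhood $N_r$ we thus have $U(p;\mathbf m_r)>c\ge U(p;\mathbf e)$ for all $\mathbf e$ off that line. Adjoining $\mathbf m_r$ to an adapted basis of $U_r(p)$ gives an adapted basis of $U(p)$. The energy splits into that of $U(\cdot\,;\mathbf m_r)$ and that of $U_r$. Replacing $U_r$ on a small disk by the minimizer with the same trace keeps its weights at most $c$, and preserves (3). So $U_r$ is locally minimizing, which proves (c) and completes (a).

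Every automorphism of $\mathbb C$ fixing $\mathbb F$ acts isometrically on the building and preserves (3). It therefore fixes each $U(p)$. The reduced echelon forms of the subspaces $\{\mathbf e:U(p;\mathbf e)\ge a\}$ then have entries in $\mathbb F$. Hence $U$ maps into $\mathcal B(\mathbb F^K)$, and Theorem 1 can be applied over $\mathbb F$, also to $U_r$.

For $K=2$, the building is the product of a line and a star with one ray for each direction in $\mathbb C^2$. Collapsing to the center all rays except those of the $\mathbf m_r$ is 1-Lipschitz and preserves (3). So only these rays occur, which completes (d). □

Properties (a) and (c) give $0<\beta_r\le1$. Any two generic matrices are related by an automorphism of $\mathbb C$, so they have the same exponents. For $K=2$, changing $\mathbf M$ only relabels the rays. This proves the first assertions of Theorem 2.

### B. Growth of Holomorphic Vectors

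Let $\mathbf M$ be generic and let $\mathbf M_n\to\mathbf M$. The entries of a vector $\mathbf e\in\mathbb F^K$ are rational functions of $\mathbf M$. Substituting $\mathbf M_n$ gives vectors $\mathbf e^{(n)}\to\mathbf e$ for large $n$, and preserves linear identities over $\mathbb F$. For $K=2$ and arbitrary $\mathbf M$, we use the bases in (d) and substitute the columns directly.

Let $\lambda$ be a flag with such an adapted basis $(\mathbf e_i)$. For a sequence $\mathbf y_n=\sum_iy_{n,i}\mathbf e_i^{(n)}$, define its *growth*
$$\Gamma_\lambda(\mathbf y)=\max_i\ \limsup_{n\to\infty}\big(\Lambda^{-1}\log|y_{n,i}|-\lambda_i\big).$$

If $(\mathbf e_k')$ is adapted to $\lambda'$ and $\mathbf e_i=\sum_kc_{ik}\mathbf e_k'$, then $c_{ik}=0$ unless $\lambda_k'\ge\lambda_i-\operatorname{dist}(\lambda,\lambda')$. After substitution these zeros persist and the other coefficients stay bounded. Hence
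$$\Gamma_{\lambda'}(\mathbf y)\le\Gamma_\lambda(\mathbf y)+\operatorname{dist}(\lambda,\lambda').\tag{5}$$
In particular, the growth does not depend on the adapted basis.

**Lemma 3.** *Let $V$ be one of the regular maps in Proposition 2, or a translate of one. Let $\mathbf y_n$ be holomorphic vectors with $\|\mathbf y_n\|\le e^{O(\Lambda)}$ on each compact set for large $n$. Then*
$$w(p)=\max\big(0,\Gamma_{V(p)}(\mathbf y(p))\big)$$
*is subharmonic. The same holds for row vectors, measured with the dual bases and the negated weights.*

*Proof.* Off the singular set, the basis is locally fixed and the weights are harmonic. There $w$ is a finite maximum of subharmonic functions. Freezing the flag at a point $q$ also gives a subharmonic function $w_q$. By (5) and the Lipschitz property, $|w(p)-w_q(p)|\le L|p-q|$. Lemma 2 now applies. The dual case is identical. □

## IV. Uniqueness and Stability

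### A. Uniqueness

The following is a counterpart of [3, Theorem 4] for infinite degree.

**Theorem 3.** *Let each $\nu_r$ fill $P_r$. Suppose that a model $(\mathbf M^\circ,\nu^\circ)$ with $R$ sources respects a template $(Q_k)$ and produces the signal (1) on $T$. Then, after reordering, $P_r\subset Q_r$ and $\mathbf m_r^\circ=\mathbf m_r$ for all $r$.*

*Proof.* Put $Q=\bigcup_kQ_k$. Its complement is connected. If $P\not\subset Q$, join $T$ to $P$ by a path that avoids $Q$ and stops at its first point on $P$, say on $P_r$. The first sensor gives $\sum_js_j=\sum_ks_k^\circ$ along the path. This continues $s_r$ to the endpoint, contrary to Lemma 1.

Thus $P\subset Q$, and the two models agree off $Q$. Let $s_{rk}$ be the Cauchy transform of the restriction of $\nu_r$ to $Q_k$. The function $\mathbf x-\mathbf m_k^\circ x_1$ extends holomorphically across $Q_k$. Its Cauchy integral around $Q_k$ gives
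$$\sum_r(\mathbf m_r-\mathbf m_k^\circ)s_{rk}=0$$
off $Q_k$, and hence off $P$. If $Q_k$ contains a component of $P_r$, Lemma 1 forces $\mathbf m_k^\circ=\mathbf m_r$. There are $R$ distinct columns $\mathbf m_r$ and $R$ sets $Q_k$, which proves the claim. □

We apply this to the estimator. Suppose that a fixed template is respected by feasible models along a sequence $\varepsilon\to0$. By weak-* compactness and (2), a limit of these models satisfies the hypothesis of Theorem 3. The template is then respected by every model in $\mathcal N_\varepsilon$.

Consequently, for each fixed $k$ and small $\varepsilon$, the true model survives the first $k$ discarding steps. The output then respects every template among the first $k$ that contains $(P_1,\dots,P_R)$. Such templates exist arbitrarily close to the regions. After reordering, we conclude that
$$\hat{\mathbf M}\to\mathbf M,\qquad\sup_{p\in\operatorname{supp}\hat\nu_r}\operatorname{dist}(p,P_r)\to0.\tag{6}$$

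### B. Proof of Theorem 2(i)

Consider any sequence of noise levels, true models and noise values. We measure growth with $\mathbf M_n=\hat{\mathbf M}$. Put
$$\mathbf y=(\mathbf x'-\hat{\mathbf x})/\varepsilon,\qquad\mathbf a_r=(\mathbf m_r'-\hat{\mathbf m}_r)/\varepsilon\in W.$$
By (6), $\varepsilon\mathbf y$ is locally uniformly bounded off $P$. By (2) and the two-constants theorem,
$$\limsup\Lambda^{-1}\log\|\mathbf y\|\le g_P\quad\text{off }P.\tag{7}$$
On $T$, the source error $s_r'-\hat s_r$ is a Cauchy integral of $\varepsilon y_1$ over fixed contours around $P_r$. It is therefore $O(\varepsilon^c)$.

Near $P_r$ we have
$$\mathbf y=\hat{\mathbf m}_ry_1+(\mathbf a_rs_r'+\mathbf h_r),\tag{8}$$
where $\mathbf h_r$ is $W$-valued and holomorphic across $P_r$. We will show that
$$\Gamma_{U_r(p)}(\mathbf a_r)\le0\qquad\text{for all }r\text{ and all }p\in P_r.\tag{9}$$

*Step 1: a small translation.* Fix $\delta>0$, and shrink each $N_r$ so that the largest weight exceeds $1-\delta$ there. Put $\tilde U(p)=U(p+\tau)$, $\tilde U_r(p)=U_r(p+\tau)$, $\tilde N_r=N_r-\tau$ and $\tilde T=T-\tau$. For small $\tau$,
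$$P_r\subset\tilde N_r,\qquad g_P\le\delta\text{ on }\tilde T,\qquad\operatorname{dist}(\tilde U_r,U_r)\le\delta\text{ on }P_r.$$

We also choose $\tau$ so that the singular set of $\tilde U_r$ misses $\partial P_r$ for every $r$. The excluded values of $\tau$ have zero area. Indeed, the singular set can be covered by disks with arbitrarily small sum of radii, and the $\varrho$-neighborhood of $\partial P_r$ has area $O(\varrho)$.

Define
$$\theta_r(p)=\Gamma_{\tilde U_r(p)}(\mathbf a_r),\qquad\theta=\max_r\max_{P_r}\theta_r.$$
By (5), each $\theta_r$ is continuous or identically $-\infty$. Suppose that $\theta>\delta$.

*Step 2: a maximum principle.* Let
$$w(p)=\max\big(\delta,\Gamma_{\tilde U(p)}(\mathbf y(p))\big).$$
In $\tilde N_r\setminus P_r$, the first term in (8) has growth at most $1-(1-\delta)=\delta$. There $w$ is determined by the second term and by the regular map $\tilde U_r$. Lemma 3 thus shows that $w$ is subharmonic on the whole connected set $\hat{\mathbb C}\setminus(P\cup\tilde T)$. By (7), its upper limit at $\tilde T$ is at most $\delta$.

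Let $\theta'>\theta$. Close to $P_r$ we have $\theta_r<\theta'$, and hence
$$\max(w,\theta')=\max\big(\Gamma_{\tilde U_r}(\mathbf h_r),\theta'\big).$$
The right-hand side is subharmonic across $P_r$. So $\max(w,\theta')$ extends subharmonically to the complement of $\tilde T$, and must equal $\theta'$. It follows that
$$\Gamma_{\tilde U_r}(\mathbf h_r)\le\theta'\quad\text{on a neighborhood of }P_r.\tag{10}$$
Letting $\theta'\downarrow\theta$ gives $w\le\theta$. Since $\theta>\delta$, the strong maximum principle gives
$$w<\theta\quad\text{off }P\cup\tilde T.\tag{11}$$

*Step 3: a contradiction at the maximum.* By Lemma 3, $\max(\theta_r,0)$ is subharmonic. Hence $\theta=\theta_r(p_0)$ for some $r$ and some $p_0\in\partial P_r$. By Step 1, $\tilde U_r$ has a fixed adapted basis near $p_0$.

Along a subsequence, one coordinate $c_n$ of $\mathbf a_r$, with harmonic weight $\lambda(p)$, satisfies
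$$\Lambda^{-1}\log|c_n|\to\theta+\lambda(p_0).$$
Put $\psi_0=\lambda(p_0)-\lambda$. Then $\theta+\psi_0\le\theta_r$, so $\psi_0\le0$ on $P_r$ near $p_0$. The same coordinate of $\mathbf a_rs_r'+\mathbf h_r$ is $c_n(s_r'+h_n)$, with $h_n$ holomorphic near $p_0$.

By (11) and Hartogs' lemma, $|s_r'+h_n|e^{\Lambda\psi_0}$ decays exponentially on compact sets off $P_r$. By (10), for every $\kappa>0$ both $|h_n|e^{\Lambda\psi_0}$ and $e^{\Lambda\psi_0}$ are eventually at most $e^{\kappa\Lambda}$ sufficiently close to $P_r$.

These bounds give condition 1 of Lemma 1. They also give condition 2, because every small circle about $p_0$ meets the connected complement of $P_r$. This is a contradiction, so $\theta\le\delta$. By (5), the left-hand side of (9) is at most $2\delta$. As $\delta$ is arbitrary, (9) follows.

*Step 4: the Euclidean error.* Take $b>1-\beta_r$. By (4), the subspaces $\{\mathbf e\in W:U(p;\mathbf e)\ge b\}$, with $p\in P_r$, intersect in zero. Finitely many of them already do.

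At these finitely many points, the coordinate forms of weight less than $b$ span the dual of $W$. They still do so, uniformly, after substituting $\hat{\mathbf M}\to\mathbf M$. By (9), each is at most $e^{\Lambda(b+o(1))}$ on $\mathbf a_r$. Therefore
$$\|\hat{\mathbf m}_r-\mathbf m_r'\|\le\varepsilon^{1-b-o(1)},$$
and we let $b\downarrow1-\beta_r$. □

### C. Proof of Theorem 2(ii)

We now use the dual maximum principle, with $\mathbf M_n=\mathbf M$. Let $\boldsymbol\sigma_n$ be row-vector measures on $T$, and put $\mathbf f_n(p)=\int d\boldsymbol\sigma_n(t)/(p-t)$. Assume that
$$\varepsilon\|\boldsymbol\sigma_n\|+\sum_j\max_{P_j}|\mathbf f_n\mathbf m_j|\le\varepsilon.\tag{12}$$
For a basis $(\mathbf e_i)$ adapted to $U(p)$, with weights $\lambda_i$, consider the dual growth
$$w(p)=\max_i\ \limsup\big(\Lambda^{-1}\log|\mathbf f_n(p)\mathbf e_i|+\lambda_i\big).$$
The $\mathbf f_n$ are locally uniformly bounded in $\Omega$. So $w$ is at most the largest weight, which tends to zero at $T$.

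Fix $\delta>0$. By Lemma 3, $\max(w,\delta)$ is subharmonic off $P$. The two-constants theorem gives
$$\limsup\Lambda^{-1}\log|\mathbf f_n\mathbf m_j|\le-g_{P_j}.$$
Near $P_j$, the basis vector $\mathbf m_j$ therefore contributes at most $1-g_{P_j}<\delta$ to $w$. The other basis vectors give the dual growth for the regular map $U_j$. Hence $\max(w,\delta)$ is subharmonic on all of $\Omega$, and it follows that $w\le0$ almost everywhere.

Let $\mathbf e\in W$ be a unit vector attaining the maximum in (4). It is a combination of adapted basis vectors of weight at least $U(p;\mathbf e)$. Hartogs' lemma thus yields
$$\max_{P_r}|\mathbf f_n\mathbf e|\le\varepsilon^{1-\beta_r-o(1)}.\tag{13}$$
The sequence was arbitrary, so (13) is uniform under (12).

Let $\mathcal K$ be the set of continuous functions on $T$ of the form $\sum_j\mathbf m_jC[\rho_j]+\mathbf n$, where $\rho_j$ is a measure on $P_j$ with $\|\rho_j\|\le1$, and $\max_T\|\mathbf n\|\le\varepsilon$. It is closed, convex and balanced, and its support function is the left-hand side of (12).

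Set $\kappa=\varepsilon^{\beta_r+2\eta}$ and $q=\varepsilon^{3\eta/2}$. By (13) and the Hahn–Banach theorem, for small $\varepsilon$,
$$\kappa\,\mathbf e\,C[\mu]\in q\|\mu\|\,\mathcal K\qquad\text{for every measure }\mu\text{ on }P_r.\tag{14}$$

Starting from $\mu_0=\nu_r$, apply (14) repeatedly:
$$\kappa\,\mathbf e\,C[\mu_k]=\sum_j\mathbf m_jC[\rho_{k,j}]+\mathbf n_k,\qquad\mu_{k+1}=-\rho_{k,r}.$$
Then $\|\mu_k\|\le q^k\|\nu_r\|$. Keep all columns except the $r$th, and put
$$\mathbf m_r'=\mathbf m_r+\kappa\mathbf e,\qquad\nu_j'=\nu_j-\sum_k\rho_{k,j}.$$
Since $\nu_r'=\sum_k\mu_k$, we obtain $\mathbf x'-\mathbf x=\sum_k\mathbf n_k=O(q\varepsilon)$. Also $\|\nu_j'-\nu_j\|=O(q)$. This proves (ii). □

Both parts of the proof use only properties (a)–(d) of Proposition 2. Any map with these properties therefore gives the optimal exponents through (4). We use this in Section VI.

## V. Connection With Löwner-Based Separation

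### A. Two Sensors

Let $K=2$, $R\ge2$ and $\mathbf m_r=[1,z_r]^{\mathrm T}$. Denote the Löwner matrices of the two sensors by $\mathbf L_1$ and $\mathbf L_2$. For rational sources and enough samples, $\mathbf L_2-z\mathbf L_1$ drops rank at $z=z_r$, because source $r$ disappears from $x_2-zx_1$. This is the principle of the generalized eigenvalue step in [3]. The exponent associated with such a cancellation is
$$\alpha_r=\max_{P_r}\,(1-g_{P\setminus P_r}).$$

**Theorem 4.** *Let $(d,v_1,\dots,v_R)$ minimize*
$$\int_\Omega|\nabla d|^2+\sum_j\int_\Omega|\nabla v_j|^2$$
*subject to the following conditions:*

- *$v_j\ge0$, and $v_iv_j=0$ for $i\ne j$.*
- *On $T$, $d=2$ and every $v_j$ vanishes.*
- *On $P_j$, $v_j=d$ and the other $v_i$ vanish.*

*Then*
$$\beta_r=\max_{P_r}v_r\ge\alpha_r.$$
*Equality with $\alpha_r$ holds if $R=2$. If $R\ge3$, the inequality is strict for all but at most one $r$.*

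*Proof.* Let $\lambda^+\ge\lambda^-$ be the weights of $U$, and put $d=2-\lambda^+-\lambda^-$. Set $v_j=\lambda^+-\lambda^-$ where $\mathbf m_j$ has the larger weight, and $v_j=0$ elsewhere. The displayed functional is twice the energy. Every tuple satisfying the conditions defines a map satisfying (3), and by Proposition 2 the minimizer $U$ arises in this way. Formula (4) becomes $\beta_r=\max_{P_r}v_r$.

The sum of the weights is affine along geodesics, so $d$ is harmonic off $P$. Consider
$$b_r=d-1+U(\cdot\,;\mathbf m_r)=\tfrac12\Big(d+v_r-\sum_{j\ne r}v_j\Big).$$
This function is superharmonic off $P$. Near $P_r$ it equals $1-\lambda^-$, which is harmonic. It equals $1$ on $T$, $0$ on $P\setminus P_r$ and $v_r$ on $P_r$. Hence $b_r\ge1-g_{P\setminus P_r}$, and the inequality is strict on $P_r$ unless $b_r$ is harmonic off $P$.

For $i\ne r$ we have
$$d-b_r-b_i=\sum_{j\ne r,i}v_j.$$
If $R=2$, the sum $b_1+b_2$ is harmonic off $P$, so both terms are, and equality follows. If $R\ge3$, the right-hand side vanishes near $P_r$ and is positive near a third region. It is thus not harmonic on the connected set $\Omega\setminus P$, so $b_r$ and $b_i$ cannot both be harmonic. □

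To interpret $\alpha_r$, apply (14) to the two regions $P_r$ and $P\setminus P_r$, and multiply by $[-z_r,1]$. If $|z-z_r|\le\varepsilon^\gamma$ with $\gamma>\alpha_r$, then $x_2-zx_1$ is within $o(\varepsilon)$ of a mixture of slight perturbations of the other sources.

A rule that accepts $z$ whenever this one combination is consistent with the absence of source $r$ therefore resolves $z_r$ at best with exponent $\alpha_r$. With three or more sources, fitting both sensors jointly is strictly better for all columns except possibly one. This comparison makes no assertion about the least-squares tensor fit in [3].

### B. Random Noise

Suppose that $N$ equispaced samples carry independent Gaussian errors of fixed variance. A least-squares polynomial fit of degree $\lceil\log^2N\rceil$ has uniform error $N^{-1/2+o(1)}$, with probability tending to one.

Under the assumptions of Theorem 2, the estimator applied to this fit has error at most $N^{-\beta_r/2+o(1)}$. Conversely, for $\varepsilon=N^{-1/2}$, the two models in Theorem 2(ii) have Kullback–Leibler divergence $O(N^{-\eta})$. The optimal statistical exponent is thus $\beta_r/2$.

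## VI. Examples

### A. Determined Mixtures

Let $R=K$. The map with the fixed adapted basis $\mathbf m_1,\dots,\mathbf m_K$ and weights $g_{P_1},\dots,g_{P_K}$ has properties (a)–(d). Hence
$$\beta_r=\min_{j\ne r}\ \max_{P_r}\,(1-g_{P_j}).$$
Only pairs of sources interact, and one apartment suffices.

### B. An Underdetermined Family in Closed Form

Let $R\ge K$, and map $\Omega$ to the unit disk by $\zeta=p-\sqrt{p^2-1}$. For $0<a,\rho<1$, put
$$G(w)=\min\left(1,\ \frac{\log|(w-a)/(1-aw)|}{\log\rho}\right).$$
Take $\rho$ so small that the disk $D_0=\{G=1\}$ lies in the sector $|\arg w|<\pi/K$.

For $\zeta=|\zeta|e^{i\vartheta}$ and each integer $j$ with $|\vartheta-2\pi j/R|<\pi K/R$, define
$$w_j=|\zeta|^{R/K}\exp\big(i(\vartheta-2\pi j/R)R/K\big).$$
Off finitely many rays there are $K$ consecutive such integers. Let $P_j=\{w_j\in D_0\}$, with indices modulo $R$. These are $R$ disjoint regions arranged in a ring in the $\zeta$-disk. Let $U$ have the corresponding $K$ columns $\mathbf m_j$ as adapted basis, with weights $G(w_j)$.

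Across one of the rays, $\mathbf m_j$ is replaced by $\mathbf m_{j+K}$. Their weights continue each other harmonically. This weight is the smallest near the ray, because $G$ is nonincreasing in $|\arg w|$. A basis vector of smallest weight can be exchanged without changing the flag, so $U$ stays locally in one apartment. The only possible singular point is $\zeta=0$, where $U$ is Lipschitz since $R\ge K$.

Near $P_j$, all weights other than $G(w_j)$ are harmonic and strictly smaller. Properties (a)–(d) therefore hold. The maximum in (4) is attained in the direction of a neighboring column, modulo $\mathbf m_r$, and
$$\beta_r=1-\frac{\log\dfrac{\delta+\rho}{1+\delta\rho}}{\log\rho},\qquad\delta=\frac{a\,|1-e^{2\pi i/K}|}{|1-a^2e^{2\pi i/K}|}.$$
For $K=2$, $a=1/2$ and $\rho=1/4$, this gives $\beta_r=1-\log(8/7)/\log4\approx0.90$ for every $R$. The regions shrink and approach $T$ as $R$ grows.

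### C. Disjoint Regions Alone Do Not Suffice

Let $\gamma$ be an arc and $c$ a nearby point off $\gamma$, both away from $T$. Consider
$$s_1(t)=\int_\gamma\frac{dp}{(p-c)(p-t)},\qquad s_2(t)=\frac1{c-t}.$$
Moving $\gamma$ to the other side of $c$, with fixed endpoints, changes $s_1$ into $\tilde s_1=s_1\pm2\pi i\,s_2$. Then
$$\mathbf m_1s_1+\mathbf m_2s_2=\mathbf m_1\tilde s_1+(\mathbf m_2\mp2\pi i\,\mathbf m_1)s_2.$$
Both models have disjoint supports, yet their mixing directions differ. The filling assumption thus cannot simply be dropped, even for exact data.

## VII. Conclusion

We have determined the optimal noise exponent for the blind identification of sources whose poles fill disjoint smooth regions. The result holds for generic mixing matrices with any number of sources and at least two sensors, and for all non-proportional mixing vectors when there are two sensors. The exponent is positive, is given by a harmonic map into a building, and is attained without knowledge of the regions. For two sensors and at least three sources, it exceeds the exponent of cancelling one source at a time for all columns except possibly one.

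Three questions are left open: an efficient algorithm that attains the exponent, the sharp exponent for the source waveforms, and the case of overlapping regions.
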